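# Balancing two blockings at once under the Neyman-Rubin model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find, up to universal constants, the worst-case loss of precision from balancing treatment in two blockings of the same units. With $r$ treatments and many blocks whose common size leaves remainder $z$, the loss is a factor of order $r^2/(z(r-z))$. When $z=0$, the sample average treatment effect may have no consistent estimator. We also give designs and conservative variance estimators for unequal block sizes.

## 1 Introduction

Since Fisher (1926) advocated Latin squares, experimenters have blocked on two factors at once. Two blockings, say by site and by prognostic score, seldom cross as neatly as rows and columns, and their intersections may be too small to serve as blocks. For a single blocking, Higgins, Sävje and Sekhon (2015) analyze balanced randomization with any number $r$ of treatments and arbitrary block sizes. A block whose size leaves remainder $z$ modulo $r$ adds a term with the factor $z(r-z)$ to their variance formulas, so remainders appear as a nuisance. We ask what it costs to impose their notion of balance on two blockings simultaneously. It turns out that the remainders are what keeps this cost bounded.

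Assignments balanced in both blockings always exist (de Werra, 1971). Controlled and dependent rounding draw them with the correct marginal probabilities (Cox, 1987; Gandhi et al., 2006), but do not control covariances between units in different blocks. A long cycle is a well-known obstruction to doing so for perfect matchings (see Rohwedder et al., 2025). The general covariance bounds that we know of relax the constraints. Arora et al. (2002) and Chekuri et al. (2011) leave some vertices unmatched. Bansal (2019) does the same for matchings and allows a bounded additive error for general counts. The Gram–Schmidt Walk design balances covariates approximately (Harshaw et al., 2024), and Cytrynbaum (2026) combines it with one set of matched pairs.

We show that exact balance in both blockings is compatible with a bounded loss of precision, and we find the order of the loss. Suppose each blocking has $L$ blocks of a common size, and an expected violation $\eta\ge0$ is tolerated in each count. Then the worst-case loss, for the best design and estimator, is of order
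$$\min\left\{L,\ \frac{1}{z(r-z)/r^2+\eta}\right\}.$$
For two treatments and arbitrary block sizes, exact balance costs at most a factor of 24 if every unit lies in some block of odd size. For bounded outcomes and block effects, that design also removes both sets of block effects at no first-order cost when the average block size grows.

## 2 Inference with two blockings under the Neyman-Rubin model

### 2.1 Notation and preliminaries

Each of $n$ units receives one of $r\ge2$ treatments. Two partitions $\mathcal A$ and $\mathcal B$ of the units are given. Their parts are the *blocks*, and $b=|\mathcal A|+|\mathcal B|$. Thus every unit lies in two blocks, which we regard as distinct even if they coincide as sets. For a block $c$ of size $n_c$, let $z_c$ be the remainder of $n_c$ modulo $r$, and put
$$\zeta_c=\min\{z_c,r-z_c\},\qquad v_c=\frac{z_c(r-z_c)}{r^2},\qquad\text{so that}\quad v_c\le \zeta_c/r\le 2v_c .$$

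#### 2.1.1 Doubly balanced randomization

Let $T_{is}$ indicate that unit $i$ receives treatment $s$, and let $\#T_{cs}=\sum_{i\in c}T_{is}$. A *design* is a random assignment with $P(T_{is}=1)=1/r$ for all $i$ and $s$.

Let $D_{cs}$ be the distance from $\#T_{cs}$ to the interval $[\lfloor n_c/r\rfloor,\lceil n_c/r\rceil]$. A design is *$\eta$-balanced* if $\mathbb E D_{cs}\le\eta$ for all $c$ and $s$. It is *doubly balanced* if this holds with $\eta=0$, in which case $\operatorname{Var}(\#T_{cs})=v_c$.

#### 2.1.2 Model for response and the price of a design

Potential outcomes $y_{is}$ are fixed numbers, and $y_{is}$ is observed when $T_{is}=1$. For $s\ne t$, the sample average treatment effect and its Horvitz-Thompson estimator are
$$\delta_{st}=\frac1n\sum_i(y_{is}-y_{it}),\qquad \hat\delta_{st,\mathrm{HT}}=\frac rn\sum_i(y_{is}T_{is}-y_{it}T_{it}).$$
A general estimator $\hat\delta$ may use the observed outcomes and all randomness of the design. The *price* of a design and estimator is the least $\lambda$ such that
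$$\mathbb E(\hat\delta-\delta_{st})^2\le\lambda\,\frac r{n^2}\sum_i(y_{is}^2+y_{it}^2)\tag{1}$$
whenever the sum is positive. Independent assignment with $\hat\delta_{st,\mathrm{HT}}$ has price 1.

#### 2.1.3 Splitting the units in two

Our designs split the units repeatedly. For $x\in\mathbb R^n$, write $N_c(x)=\sum_{i\in c}x_i$. Call a set $\mathcal S$ of blocks a *cover* if every unit lies in some member of $\mathcal S$.

**Lemma 1.** *Let $x\in[0,1]^n$, let $\mathcal S$ be a cover, and let $m\ge1$ be an integer. Put $\lambda=12m$ and $K=b\,(2\lambda+\log^+(n/b))$. There is a random $X\in\{0,1\}^n$ with mean $x$ and the following properties.*

*(a) For each block $c$ there is a random $\Delta_c$, with $|\Delta_c|\le1/m$, given which $N_c(X)$ has mean $N_c(x)+\Delta_c$ and equals the floor or ceiling of this number. Moreover, $\Delta_c=0$ if $c\notin\mathcal S$ or if $2m>|\mathcal S|$.*

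*(b) There are constants $\lambda_i\in[1,\lambda]$ with $\sum_i(\lambda_i-1)x_i(1-x_i)\le K/4$ such that, for all real $\alpha_i$ and $h_c$,*
$$\operatorname{Var}\Big(\sum_i\alpha_iX_i+\sum_ch_cN_c(X)\Big)\le\sum_i\lambda_i\alpha_i^2x_i(1-x_i)+\lambda\sum_ch_c^2\operatorname{Var}N_c(X).$$

If the counts may not move at all, we can still control all but two units per block.

**Lemma 2.** *Let $x\in[0,1]^n$ and suppose every $N_c(x)$ is an integer. There is a martingale that leads from $x$ to $\{0,1\}^n$ in at most $n$ steps and keeps every $N_c$ constant. Along the way some fractional coordinates are set aside at stopping times, at most two in each block. Given the past, each increment $\xi$ satisfies*
$$\mathbb E\Big(\sum_i\alpha_i\xi_i\Big)^2\le6\sum_i\alpha_i^2\,\mathbb E\xi_i^2$$
*for all $\alpha$ that vanish on the units already set aside.*

Both lemmas are proven in Appendix A.

### 2.2 Estimating the sample average treatment effect

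#### 2.2.1 Blocks of arbitrary sizes

**Theorem 3.** *Fix $s\neq t$. In each case below there is an $\eta$-balanced design under which $\hat\delta_{st,\mathrm{HT}}$ has price at most $\lambda$.*

| Case | Condition | $\eta$ | $\lambda$ |
|---|---|---|---|
| (a) | $r=2$, and the blocks of odd size form a cover | $0$ | $24$ |
| (b) | for some integer $\zeta\ge2$, the blocks with $\zeta_c\ge\zeta$ form a cover | $0$ | $12\lceil r/(\zeta-1)\rceil$ |
| (c) | none | any in $(0,1]$ | $12\lceil3/\eta\rceil$ |
| (d) | none | $0$ | $12\lvert\mathcal B\rvert$ |

*Only in (b) does the design depend on $s$ and $t$. In (c), every block of $\mathcal A$ is exactly balanced, and no count in $\mathcal B$ is ever off by more than one.*

*Moreover, for $a\in\{s,t\}$ there are weights $w_{ia}\in[0,2\lambda-2]$, determined by the design, with $\sum_iw_{ia}\le rK$ and the following property. For any block effects $h_{ca}$, with residuals $e_{ia}=y_{ia}-\sum_{c\ni i}h_{ca}$,*
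$$\operatorname{Var}(\hat\delta_{st,\mathrm{HT}})\le\frac r{n^2}\sum_{a\in\{s,t\}}\Big[\sum_i(1+w_{ia})e_{ia}^2+2r\lambda\sum_c(v_c+2\eta)h_{ca}^2\Big]-\frac1{n^2}\sum_i(e_{is}-e_{it})^2.\tag{2}$$

The proof is in Appendix B. For fixed $r$ and bounded outcomes and block effects, (2) reads
$$\operatorname{Var}(\hat\delta_{st,\mathrm{HT}})\le\frac1{n^2}\sum_i\big[(r-1)(e_{is}^2+e_{it}^2)+2e_{is}e_{it}\big]+O(K/n^2).$$
The first term is the variance that independent assignment would have if both sets of block effects were known and subtracted. In cases (a) and (b), the second term is $o(1/n)$ whenever $b=o(n)$, and has order $b\log(n/b)/n^2$. For comparison, take $r=2$ and use the block indicators as covariates in the bound of Harshaw et al. (2024). The corresponding term then has order $\sqrt{nb}/n^2$, and exact balance is not guaranteed.

#### 2.2.2 Blocks of equal size

Now let each blocking have $L$ blocks of size $d\ge r$, and drop the subscript from $z_c$, $\zeta_c$ and $v_c$. Theorem 3(b) misses the remainders $1$ and $r-1$. A different design, with a reweighted estimator, covers them.

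**Lemma 4.** *If $z\ne0$, there is a doubly balanced design under which every $\delta_{st}$ has an unbiased estimator of price at most $C_0r$, where $C_0$ is a universal constant.*

Appendix C contains the proof. Let $\Pi(r,d,L,\eta)$ be the infimum of the price for $\delta_{st}$ over all $\eta$-balanced designs and all estimators, maximized over the pair of blockings.

**Theorem 5.** *There is a universal constant $C$ such that, for all $d\ge r\ge2$, $L\ge1$ and $0\le\eta\le1$,*
$$\frac1{192}\min\Big\{L,\frac1{v+\eta}\Big\}\le\Pi(r,d,L,\eta)\le C\min\Big\{L,\frac1{v+\eta}\Big\},$$
*where $1/0=\infty$. If $r$ divides $d$, there is a pair of blockings on which every doubly balanced design and every estimator have mean squared error at least $\lfloor r/2\rfloor^2/(2d^2)$ for some outcomes in $[-1,1]$.*

**Proof:** Parts (d) and (c) of Theorem 3 give $\Pi\le12L$ and $\Pi\le48/\eta$. If $\zeta\ge2$, part (b) gives $\Pi\le30r/\zeta\le30/v$. If $\zeta=1$, Lemma 4 gives $\Pi\le C_0r\le C_0/v$. Since $\max\{v,\eta\}\ge(v+\eta)/2$, the upper bound follows.

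For the lower bound, place the $n=Ld$ units on a circle and put $\ell=\lfloor r/2\rfloor$. Let $A_1,\dots,A_L$ be consecutive arcs of $d$ units, and let $B_j$ be $A_j$ shifted forward by $\ell$ places. Let $G_j$ consist of the first $\ell$ units of $A_j$, and let $U_j$ count the units of $G_j$ that receive $s$. Then
$$U_{j+1}-U_j=\#T_{B_js}-\#T_{A_js},\qquad P(U_1=0)\ge1-\ell/r\ge1/2 .$$

Let $k^*$ be an integer nearest to $d/r$. If $k^*\le d/r$, then $|\#T_{cs}-k^*|\le(\#T_{cs}-k^*)+2D_{cs}$, and the other case is symmetric. Hence
$$P(\#T_{cs}\ne k^*)\le\zeta/r+2\eta\le2(v+\eta),$$
and so $P(U_{j+1}\ne U_j)\le4(v+\eta)$. Put $M=\min\{L,\lceil1/(16(v+\eta))\rceil\}$. By a union bound, with probability at least $1/4$ no unit of $G_1\cup\dots\cup G_M$ receives $s$.

Consider two populations. In one, $y_{is}=1$ on this union, and in the other, $y_{is}=-1$ on it. All remaining potential outcomes are zero. The effects are $\pm M\ell/n$, and the data agree on the event just described. In one of the populations, therefore, the mean squared error is at least $(M\ell/n)^2/4$. By (1), the price is at least $M\ell/(4r)\ge M/12$.

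If $v=\eta=0$, then $M=L$ and the event has probability at least $1/2$. This gives the last claim. ∎

Thus, for every $r$, the price of exact double balance stays bounded as $L\to\infty$ if and only if $r$ does *not* divide $d$. For fixed $r$ dividing $d$, the threshold is at $\sqrt n$ blocks. If $L=o(\sqrt n)$, then $K=o(n)$ in Theorem 3(d), and exact balance has no first-order cost for bounded outcomes. If $L/\sqrt n\to\infty$, the last claim of Theorem 5 rules out a mean squared error of order $1/n$.

Two extensions remain open. For $r\ge3$ and unequal block sizes, we have no bound independent of $b$ under exact balance when $\zeta_c=1$. For one doubly balanced design that serves all contrasts at once, we only know that the order of the price for large $L$ lies between $1/v$ and $r$.

### 2.3 Estimating the variance

The designs of Theorem 3 admit a conservative variance estimator that adapts to both sets of block effects and needs no joint assignment probabilities. Fix $\kappa\ge8r\lambda^2$. For $a\in\{s,t\}$, define
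$$\hat Q_a=\min_h\Big[\sum_i rT_{ia}(1+w_{ia})\Big(y_{ia}-\sum_{c\ni i}h_c\Big)^2+\kappa\sum_ch_c^2\Big],$$
and let $Q_a$ be the same minimum with $rT_{ia}$ replaced by 1. Put
$$\widehat{\operatorname{Var}}=\frac r{n^2}\,\frac{\hat Q_s+\hat Q_t}{1-4r\lambda^2/\kappa}.$$

**Theorem 6.** *Under each design of Theorem 3,*
$$\operatorname{Var}(\hat\delta_{st,\mathrm{HT}})\le\mathbb E\,\widehat{\operatorname{Var}}\le\frac r{n^2}\,\frac{Q_s+Q_t}{1-4r\lambda^2/\kappa}.$$

**Proof:** Since $\kappa\ge2r\lambda(v_c+2\eta)$, (2) bounds the variance by $r(Q_s+Q_t)/n^2$. It remains to show that $(1-4r\lambda^2/\kappa)Q_a\le\mathbb E\hat Q_a\le Q_a$.

Let $h^*$ attain $Q_a$, with residuals $e_i$, and let $\hat q(h)$ be the objective defining $\hat Q_a$. Then $\mathbb E\hat q(h^*)=Q_a$, which gives the upper bound.

The normal equations are $\sum_{i\in c}(1+w_{ia})e_i=\kappa h^*_c$. With $R_c=\sum_{i\in c}(rT_{ia}-1)(1+w_{ia})e_i$, they imply
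$$\hat q(h^*+u)\ge\hat q(h^*)-2\sum_cu_cR_c+\kappa\sum_cu_c^2\ge\hat q(h^*)-\frac1\kappa\sum_cR_c^2 .$$
The price bound gives $\mathbb ER_c^2\le\lambda r\sum_{i\in c}(1+w_{ia})^2e_i^2$. Each unit lies in two blocks and $1+w_{ia}\le2\lambda$, so $\sum_c\mathbb ER_c^2\le4r\lambda^2Q_a$. ∎

For fixed $r$ and $\lambda$ and $b=o(n)$, one may take $\kappa=\sqrt{n/b}$. Then $\mathbb E\,\widehat{\operatorname{Var}}\le rn^{-2}\sum_i(e_{is}^2+e_{it}^2)+o(1/n)$ for any bounded outcomes and block effects. This is Neyman's bound applied to the residuals.

# Appendices

## A Proof of Lemmas 1 and 2

We follow the sub-isotropic rounding method of Bansal (2019). The next lemma is a variant of a result of Bansal and Garg (2017). The idea of relaxing constraints slightly along long paths comes from the matching algorithms of Arora et al. (2002), Chekuri et al. (2011) and Bansal (2019). Here the relaxation is made small enough to fit inside a remainder.

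**Lemma 7.** *Let $W$ be a nonzero subspace of $\mathbb R^J$, and let $\theta\ge|J|/\dim W$. There are nonzero $u_1,\dots,u_p\in W$, $p\geq 1$, such that $U=\sum_ju_ju_j^\top$ satisfies $U\preceq\theta\operatorname{diag}(U)$.*

**Proof:** Let $G\succ0$ and $D=\operatorname{diag}(G)$. The matrix $D^{-1/2}GD^{-1/2}$ has trace $|J|$, so its quadratic form is at most $\theta$ at some unit vector of $D^{1/2}W$. Thus some nonzero $u\in W$ satisfies $\langle G,uu^\top-\theta\operatorname{diag}(uu^\top)\rangle\le0$. By compactness the same holds for every $G\succeq0$.

Apply the minimax theorem to $\langle G,U-\theta\operatorname{diag}(U)\rangle$, where $G$ and $U$ are positive semidefinite with trace one and $U$ has range in $W$. This gives one $U$ that works for all $G$. Its spectral decomposition supplies the $u_j$. ∎

**Steps.** At a point $x\in[0,1]^n$, call unit $i$ *alive* if $0<x_i<1$. Suppose nonzero directions $u_j$ supported on alive units are given. Let $t_j^\pm>0$ be maximal with $x\pm t_j^\pm u_j\in[0,1]^n$. A *step* picks $j$ with probability proportional to $1/(t_j^+t_j^-)$. It then moves to one of these two endpoints, with probabilities that give the increment mean zero. The increment has covariance proportional to $\sum_ju_ju_j^\top$, and at least one unit in the support of the chosen $u_j$ ceases to be alive.

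**Threads.** Regard blocks as vertices and alive units as edges of a bipartite multigraph. A *leaf* has degree one, and a *branch vertex* has degree at least three. The edges decompose into components that are even cycles and into *threads*. A thread is a path whose interior vertices have degree two and whose ends, possibly equal, are leaves or branch vertices. On each cycle or thread, the vector with alternating entries $\pm1$ has $N_c=0$ at all vertices of degree two.

**The walk for Lemma 1.** Initially no vertex is marked. While the number $f$ of alive units is positive, apply the first of the following rules that is available.

1. If $f>2b$, let $J$ be the set of alive units and let $W=\{u:N_c(u)=0\text{ for all }c\}$. Take a step with the directions of Lemma 7 for $\theta=f/(f-b)$.

2. Suppose some path has $4m$ distinct vertices, all unmarked and of degree two. No two adjacent vertices lie outside $\mathcal S$. So there is a subpath with at most $4m-1$ vertices that begins and ends in $\mathcal S$ and has exactly $2m$ vertices in $\mathcal S$. On an edge $i$ of this subpath that is preceded by $j$ of those $2m$ vertices, put $u_i=\pm\min\{j,2m-j\}/m$, with alternating signs. Put $u_i=0$ elsewhere. Take a step with the single direction $u$, and mark the vertices of the subpath.

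3. Otherwise, let $J$ consist of the alive units and the leaves. Let $W$ consist of the vectors $(u,(N_c(u))_{c\text{ leaf}})$ such that $N_c(u)=0$ at every vertex of degree at least two. Take a step with the $u$-parts of the directions of Lemma 7 for $\theta=12m$.

We first check that $|J|\le12m\dim W$ in rule 3. A step of rule 2 deletes an edge of its subpath, and degrees never increase. Hence a marked vertex of degree two lies on a thread, within $4m-3$ edges of an end that is a leaf. Since rule 2 is unavailable, every cycle component has fewer than $4m$ edges. Likewise, a thread with $j\in\{0,1,2\}$ leaf ends has at most $j(4m-3)+4m$ edges, so it contributes at most $4m(j+1)$ elements to $J$.

Each cycle or thread provides one free parameter, and each branch vertex imposes one constraint. Charge $1/3$ to each thread end at a branch vertex. The resulting lower bound on $\dim W$ receives 1 from each cycle and $1-(2-j)/3=(j+1)/3$ from each thread. The claim follows.

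**Part (a).** In rule 2, $N_c(u)=\pm1/m$ at the $2m$ chosen vertices of $\mathcal S$, and $N_c(u)=0$ elsewhere. Some edge has $|u_i|=1$, so $u$ is multiplied by a number of absolute value less than one. Each vertex takes part in rule 2 at most once. Rules 1 and 3 do not change $N_c$ while $c$ has degree at least two.

Let $\Delta_c$ be the change in $N_c$ up to the first time that $c$ has degree at most one. Then $|\Delta_c|\le1/m$, and $\Delta_c=0$ in the stated cases. At that time $N_c$ is an integer plus at most one alive coordinate. The walk is a martingale, so (a) follows.

**Part (b).** Let $\xi_\tau$ be the increment in step $\tau$. Put $\theta_\tau=f/(f-b)$ under rule 1 and $\theta_\tau=\lambda$ otherwise. Given the past,
$$\mathbb E\Big(\sum_i\alpha_i\xi_{\tau i}+\sum_ch_cN_c(\xi_\tau)\Big)^2\le\theta_\tau\,\mathbb E\Big(\sum_i\alpha_i^2\xi_{\tau i}^2+\sum_ch_c^2N_c(\xi_\tau)^2\Big).$$
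For rules 1 and 3 this is Lemma 7. For rule 2 it is the Cauchy-Schwarz inequality, because fewer than $6m$ terms are nonzero.

Define $\lambda_i$ by $\lambda_ix_i(1-x_i)=\mathbb E\sum_\tau\theta_\tau\xi_{\tau i}^2$, where $x$ is the starting point, and put $\lambda_i=1$ if $x_i\in\{0,1\}$. Then $1\le\lambda_i\le\lambda$. Summing over the orthogonal increments gives the variance bound.

Let $f_\tau$ and $H_\tau\le f_\tau/4$ be the values of $f$ and of $\sum_ix_i(1-x_i)$ just before step $\tau$. The conditional mean of $H_\tau-H_{\tau+1}$ equals that of $\|\xi_\tau\|^2$. The sequence $\gamma_\tau=\theta_\tau-1$ is nondecreasing. With $\gamma_0=0$, summation by parts gives
$$\sum_i(\lambda_i-1)x_i(1-x_i)=\mathbb E\sum_\tau\gamma_\tau(H_\tau-H_{\tau+1})\le\frac14\,\mathbb E\sum_\tau(\gamma_\tau-\gamma_{\tau-1})f_\tau .$$
Under rule 1 we have $\gamma_\tau<1$ and $f_\tau=b+b/\gamma_\tau$. Under the other rules, $f_\tau\le2b$. So the last sum is at most
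$$\int_0^1\min\{n,\,b+b/\gamma\}\,d\gamma+2b(\lambda-2)\le K .$$
This proves Lemma 1.

**The walk for Lemma 2.** As long as all $N_c$ are integers, there are no leaves. Set an alive unit aside as soon as both of its blocks have degree two. Degrees never increase, so at most two units of any block are set aside.

If there is no branch vertex, all alive units have been set aside, and we step along the alternating vector of a cycle. Otherwise there are $p\ge1$ threads and at most $2p/3$ branch vertices. The vectors supported on threads with all $N_c=0$ then form a space of dimension at least $p/3$. This space projects injectively to the coordinates in the set $J$ of first and last edges of threads. The set $J$ has at most $2p$ elements and contains every alive unit not set aside. Apply Lemma 7 to the projection with $\theta=6$, lift the directions, and take a step. This proves Lemma 2.

## B Proof of Theorem 3

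Take a binary tree whose leaves are the treatments, and identify each node $g$ with the set of treatments below it. All units start at the root. Process the internal nodes in a fixed order from the top. At a node $g$ with children $g'$ and $g''$, apply Lemma 1 with $x_i=|g'|/|g|$ for the units at $g$ and $x_i=0$ for the others. Send a unit at $g$ to $g'$ if $X_i=1$, and to $g''$ otherwise. Each unit then reaches each treatment with probability $1/r$.

In the *halving tree*, siblings differ in size by at most one. A child has at most $2/3$ the size of its parent. The sizes along a path upward from a leaf are at least $1,2,3,5,9,\dots$, so
$$\sum_{g\ni s}1/|g|\le3.\tag{3}$$

**Balance.** Fix a block $c$. Let $V_g$ be the distance from the number of its units reaching $g$ to the interval $\big[\,|g|\lfloor n_c/r\rfloor,\ |g|\lceil n_c/r\rceil\,\big]$. This is zero at the root and equals $D_{cs}$ at leaf $s$. Distance to such an interval is linear between consecutive integers. So for either child $g'$ of $g$, Lemma 1(a) gives
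$$V_{g'}\le\Big\lceil\frac{|g'|}{|g|}V_g+|\Delta_c|\Big\rceil,\qquad \frac{\mathbb EV_{g'}}{|g'|}\le\frac{\mathbb EV_g}{|g|}+\frac1{m|g'|}.\tag{4}$$
In particular, a split with $\Delta_c=0$ preserves $V=0$, and blocks outside $\mathcal S$ always end up balanced.

(a) Let $\mathcal S$ be the odd blocks and take $m=2$. For $c\in\mathcal S$, the number $n_c/2+\Delta_c$ lies between $\lfloor n_c/2\rfloor$ and $\lceil n_c/2\rceil$.

(b) Let $\mathcal S$ be the blocks with $\zeta_c\ge\zeta$. Split off $s$ and then $t$, both with $m=\lceil r/(\zeta-1)\rceil$. Consider $c\in\mathcal S$ after $j\in\{0,1\}$ treatments have received balanced counts. The expected count of the next treatment is $\lfloor n_c/r\rfloor+z'/(r-j)$, where $z_c-j\le z'\le z_c$. Both $z'$ and $r-j-z'$ are at least $\zeta-1$. So this number is at least $1/m$ away from both neighboring integers, and the next count is balanced.

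After the two splits, $(r-2)\lfloor n_c/r\rfloor+z'$ units remain, with $0\le z'\le r-2$. Hence $V=0$ at the remaining node. Finish with any tree and $m=b$, which makes all later $\Delta_c$ zero.

(c) Use the halving tree with $\mathcal S=\mathcal B$ and $m=\lceil3/\eta\rceil\ge3$. By (4) and induction, $V_g\le1$ at every node. By (3) and (4), $\mathbb ED_{cs}\le3/m\le\eta$.

(d) Use $\mathcal S=\mathcal B$ and $m=|\mathcal B|$, so that all $\Delta_c$ vanish.

In every case $D_{ca}\le1$ for each treatment $a$. Writing $Z=\#T_{ca}-\lfloor n_c/r\rfloor$, we obtain
$$\operatorname{Var}(\#T_{ca})=v_c+\mathbb E[Z(Z-1)]\le v_c+2\eta.\tag{5}$$

**Variance.** We have $(n/r)\hat\delta_{st,\mathrm{HT}}=\sum_iF_i+\sum_cF'_c$, where
$$F_i=e_{is}T_{is}-e_{it}T_{it},\qquad F'_c=h_{cs}\#T_{cs}-h_{ct}\#T_{ct}.$$
Put $\beta_{ga}=1\{a\in g'\}/|g'|-1\{a\in g''\}/|g''|$. The split at $g$ changes the conditional mean of $T_{ia}$ by $\beta_{ga}(X_i-x_i)$, and that of $\#T_{ca}$ by $\beta_{ga}N_c(X-x)$. Only nodes containing $s$ or $t$ matter, and all of them have $12m=\lambda$.

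Let $\omega_{ig}$ be the expectation of $(\lambda_i-1)x_i(1-x_i)$ at node $g$. Apply Lemma 1(b) conditionally at each node, and sum the orthogonal increments:
$$\frac{n^2}{r^2}\operatorname{Var}(\hat\delta_{st,\mathrm{HT}})\le\sum_i\operatorname{Var}F_i+\sum_{i,g}\omega_{ig}(\beta_{gs}e_{is}-\beta_{gt}e_{it})^2+\lambda\sum_c\operatorname{Var}F'_c.\tag{6}$$
Here $r^2\operatorname{Var}F_i=r(e_{is}^2+e_{it}^2)-(e_{is}-e_{it})^2$. Since $\lambda_i\le\lambda$, the middle term is at most $(\lambda-1)\sum_i\operatorname{Var}F_i$. Taking $h=0$ shows that the price is at most $\lambda$.

Finally, define $w_{ia}=2r\sum_g\omega_{ig}\beta_{ga}^2$. Then $w_{ia}\le2r(\lambda-1)\operatorname{Var}T_{ia}\le2\lambda-2$. Also $\sum_g\beta_{ga}^2\le\sum_{j\ge1}j^{-2}<2$ and $\sum_i\omega_{ig}\le K/4$, so $\sum_iw_{ia}\le rK$. Apply $(p-q)^2\le2p^2+2q^2$ to the last two terms of (6), and use (5). This gives (2).

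## C Proof of Lemma 4

Write $d=kr+z$, where $k\ge1$. Call $z$ of the treatments *heavy*, with quota $k_s=k+1$. Call the others *light*, with quota $k_s=k$. Both kinds exist.

We first draw a base assignment that meets these quotas in every block and has small covariances except at a few units. We then use the remainder to rerandomize those units locally. At the end, the treatment labels are permuted uniformly and independently, which makes all assignment probabilities $1/r$. The analysis is conditional on that permutation.

**The base assignment.** Use the halving tree, and put $d_g=\sum_{s\in g}k_s$. Split the units at $g$ by Lemma 2, with $x_i=d_{g'}/d_g$ for them and $x_i=0$ for the others. By induction, exactly $d_g$ units of each block reach $g$, so the lemma applies. Let $R$ be the set of units that are set aside in some split.

Consider the conditional probability that unit $i$ has base treatment $s$, given all steps so far. While $i$ is being split at $g$, this probability is $x_ik_s/d_{g'}$ for $s\in g'$, is $(1-x_i)k_s/d_{g''}$ for $s\in g''$, and is zero otherwise. Stop this martingale when $i$ is first set aside, and call its final value $\pi_{is}$. Then $\mathbb E\pi_{is}=k_s/d$. For $i\notin R$, $\pi_{is}$ is the indicator that $i$ has base treatment $s$.

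The increments of the stopped martingale are predictable multiples of the $\xi_i$ in Lemma 2. Hence
$$\operatorname{Var}\Big(\sum_i\pi_{is}y_{is}\Big)\le6\sum_iy_{is}^2\operatorname{Var}\pi_{is}\le\frac{6k_s}d\sum_iy_{is}^2.\tag{7}$$
Each split sets aside at most two units of a block, and $k_s/d_g\le2/|g|$. So (3) gives, for every $c$ and $s$,
$$\sum_{i\in c\cap R}\pi_{is}\le12.\tag{8}$$

**Local moves.** Condition on everything so far. The units with base treatment $a$ form a $k_a$-regular bipartite multigraph. By Hall's theorem it has a perfect matching $M_a$. Fix one heavy treatment $s^+$ and one light treatment $s^-$.

For each $i\in R$ and each $s$ with $\pi_{is}>0$, define a *move* $(i,s)$ that gives treatment $s$ to $i$. Let $a$ be the base treatment of $i$. If $a=s$, or if $a$ is heavy and $s$ is light, nothing else changes. Otherwise the move also reassigns *helpers*, which are the one or two edges of a matching that meet the blocks of $i$:

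| $a$ | $s$ | helpers taken from | helpers receive |
|---|---|---|---|
| light | heavy | $M_s$ | $a$ |
| heavy | heavy | $M_s$ | $s^-$ |
| light | light | $M_{s^+}$ | $a$ |

The move *touches* the blocks of $i$ and of its helpers, at most four in all. In each touched block, either the counts are unchanged, or one heavy count falls to $k$ and one light count rises to $k+1$. So any family of moves that touch disjoint sets of blocks preserves double balance.

Propose the moves independently, move $j=(i,s)$ with probability $\rho_j=\varepsilon\pi_{is}$, where $\varepsilon=1/(192r)$. Write $j\sim j'$ if two distinct moves touch a common block. Carry out a proposed move $j$ if no $j'\sim j$ is proposed. This completes the design.

The matching from which helpers are taken depends only on $s$. So if $(i,s)$ touches $c$, then $i$ lies in $c$ or in the partner of $c$ in that matching. By (8), the moves touching a given block have total proposal probability at most $24r\varepsilon=1/8$. Therefore
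$$\sum_{j'\sim j}\rho_{j'}\le1/2.\tag{9}$$

**The estimator.** Let $\mathbb E^*$ and $\operatorname{Var}^*$ refer to the proposals only. For $i\in R$, let $I_{is}$ indicate that move $(i,s)$ is carried out. By (9), $\mathbb E^*I_{is}\ge\varepsilon\pi_{is}/2$. For $i\notin R$, let $I_{is}$ indicate that no proposed move has $i$ as a helper. Then $\mathbb E^*I_{is}\ge1/2$.

In both cases $y_{is}$ is observed whenever $\pi_{is}I_{is}>0$. Define
$$\hat\mu_s=\frac d{nk_s}\sum_{i:\,\pi_{is}>0}\alpha_{is}I_{is},\qquad\alpha_{is}=\frac{\pi_{is}y_{is}}{\mathbb E^*I_{is}}.$$
Then $\mathbb E^*\hat\mu_s=\frac{d}{nk_s}\sum_i\pi_{is}y_{is}$, so $\hat\mu_s-\hat\mu_t$ is unbiased for $\delta_{st}$.

**Its variance.** Let $P_j$ indicate that $j$ is proposed. The Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986) gives $\operatorname{Var}^*F\le\sum_j\rho_j\mathbb E^*(\partial_jF)^2$, where $\partial_jF$ is the change in $F$ when $P_j$ is switched from 0 to 1.

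Split the sum in $\hat\mu_s$ into $F_1$, over $i\in R$, and $F_2$, over $i\notin R$. Put $\alpha_j=\alpha_{is}$ for $j=(i,s)$, and $\alpha_j=0$ for moves to other treatments. Then $|\partial_jF_1|\le|\alpha_j|+\sum_{j'\sim j}|\alpha_{j'}|P_{j'}$. By (9) and the Cauchy-Schwarz inequality, the last sum has second moment at most $\frac32\sum_{j'\sim j}\rho_{j'}\alpha_{j'}^2$. Using (9) again,
$$\operatorname{Var}^*F_1\le\sum_j\rho_j\Big(2\alpha_j^2+3\sum_{j'\sim j}\rho_{j'}\alpha_{j'}^2\Big)\le\frac72\sum_j\rho_j\alpha_j^2\le\frac{14}\varepsilon\sum_{i\in R}\pi_{is}y_{is}^2 .$$
A move has at most two helpers, and the moves with a given helper have total proposal probability at most $1/2$. Hence $\operatorname{Var}^*F_2\le\sum_{i\notin R}\alpha_{is}^2\le4\sum_{i\notin R}\pi_{is}y_{is}^2$.

It follows that $\operatorname{Var}^*(F_1+F_2)\le(28/\varepsilon)\sum_i\pi_{is}y_{is}^2$. Combining this with (7) and $d/k_s\le2r$ gives
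$$\operatorname{Var}\hat\mu_s\le\frac{2r}{n^2}\Big(6+\frac{28}\varepsilon\Big)\sum_iy_{is}^2 .$$
The price of $\hat\mu_s-\hat\mu_t$ is therefore at most $4(6+28/\varepsilon)\le C_0r$, with $C_0=22000$. This proves the lemma.

## References

Arora, S., Frieze, A., and Kaplan, H. (2002). A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Mathematical Programming*, 92:1–36.

Bansal, N. (2019). On a generalization of iterated and randomized rounding. In *Proceedings of STOC*. arXiv:1811.01597.

Bansal, N. and Garg, S. (2017). Algorithmic discrepancy beyond partial coloring. In *Proceedings of STOC*.

Chekuri, C., Vondrák, J., and Zenklusen, R. (2011). Multi-budgeted matchings and matroid intersection via dependent rounding. In *Proceedings of SODA*.

Cox, L. H. (1987). A constructive procedure for unbiased controlled rounding. *Journal of the American Statistical Association*, 82:520–524.

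Cytrynbaum, M. (2026). The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057.

de Werra, D. (1971). Balanced schedules. *INFOR*, 9:230–237.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics*, 9:586–596.

Fisher, R. A. (1926). The arrangement of field experiments. *Journal of the Ministry of Agriculture of Great Britain*, 33:503–513.

Gandhi, R., Khuller, S., Parthasarathy, S., and Srinivasan, A. (2006). Dependent rounding and its applications to approximation algorithms. *Journal of the ACM*, 53:324–360.

Harshaw, C., Sävje, F., Spielman, D. A., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt Walk design. *Journal of the American Statistical Association*, 119:2934–2946.

Higgins, M. J., Sävje, F., and Sekhon, J. S. (2015). Blocking estimators and inference under the Neyman-Rubin model. arXiv:1510.01103.

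Rohwedder, L., Rouhani, A., and Wennmann, L. (2025). Cost preserving dependent rounding for allocation problems. arXiv:2502.08267.

Steele, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics*, 14:753–758.
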